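\documentclass[jmp,amsmath,amssymb]{revtex4-1}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\loc}{\mathrm{loc}}

\begin{document}

\title{Spin Drives with Local Floquet Hamiltonians Are Dense at Every Frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A finite, periodically driven spin system always has a Floquet Hamiltonian,
since its Floquet operator has a logarithm. What is wanted in physics is a
logarithm that is a sum of local terms and has the symmetries of the drive.
For interacting systems, the standard theory supplies one approximately, and
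at high frequency.

We prove that at any frequency and in any dimension, a finite-range spin drive
is within $\varepsilon$, in interaction strength per site, of a drive whose
Floquet Hamiltonian is exactly a sum of commuting finite-range terms. No
ancillas are added. A finite on-site symmetry group and time reversal are both
preserved. The range of the perturbation and of the Floquet Hamiltonian grows
polynomially in $1/\varepsilon$ and does not depend on the volume. If the drive
is a circuit and sparse ancillas are allowed, then range $O(1/\varepsilon)$
suffices, which is optimal for commuting terms. Without ancillas, the theorem
fails for $U(1)$ symmetry in two dimensions.
\end{abstract}

\maketitle

\section{Introduction}

Over one period, a driven quantum system evolves by a unitary $U$. With the
period scaled to one, a Floquet Hamiltonian is a Hermitian $H_F$ with
$e^{-iH_F}=U$. Loring and Vides \cite{LV} studied how to find an $H_F$ that
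inherits the symmetries of the drive when $U$ has little or no gap at $-1$.
They observed that a tiny perturbation usually removes the trouble at $-1$,
unless an index prevents it, and they tested their logarithms for backward
error.

For a lattice of interacting spins there is a further requirement. To serve as
a Hamiltonian, $H_F$ should be a sum of local terms, with bounds that do not
depend on the volume. The spectrum of $U$ typically fills the circle as the
volume grows, so no branch of the logarithm gives this for free.

When the frequency is large compared to the local energy scale, there is a local
effective Hamiltonian that is accurate for a very long time \cite{ADHH,KMS}. At
lower frequency, generic drives are expected to heat and to have no local
Floquet Hamiltonian \cite{DR}, with strongly disordered chains as a possible
exception \cite{PPHA}. Zimbor\'as, Farrelly, Farkas and Masanes \cite{ZFFM} gave
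a locally generated unitary on a spin chain for which every exact logarithm is
nonlocal. A drive can be imitated by a static Hamiltonian if one adds local
clock registers and starts them in a synchronized state \cite{Mooney}. For a
single particle on a line, a local unitary with zero flow can be perturbed to
open a gap at $-1$ \cite{Bols}. None of these results gives a local Floquet
Hamiltonian for a general interacting drive on its own Hilbert space.

Here we pose the question as one about backward error. How much must a drive be
changed so that it has an exact, local, symmetric Floquet Hamiltonian? The
answer is that an arbitrarily small change is enough.

Take any finite-range drive of a spin lattice, possibly with a finite group of
on-site symmetries and with time reversal symmetry. Theorem~\ref{thm:main}
provides a symmetric periodic perturbation, of strength at most $\varepsilon$
per site, after which the Floquet operator is exactly $e^{-iH_F}$ with $H_F$ a
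sum of commuting symmetric terms. These terms, and those of the perturbation,
have range polynomial in $1/\varepsilon$, uniformly in the volume. We assume
nothing about frequency, dimension, disorder or gaps.

Two consequences are given in Theorem~\ref{thm:accuracy}. The perturbed system
is strictly localized, and a circuit of bounded depth turns a basis of block
product states into a basis of its Floquet eigenstates. Also, for any given
number of periods and any tolerance, a static finite-range Hamiltonian on the
same spins reproduces the stroboscopic evolution of the \emph{original} drive,
for all single-site observables and in all states.

The perturbation is weak, but its terms act on many spins at once, and its range
must in general grow as $\varepsilon$ shrinks. It is not shown to be small in
the exponentially weighted norms of \cite{ADHH}. So our result is consistent
with heating being generic, and it makes no claim that the localization is
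stable.

The proof has two halves. In the first we perturb the drive so that some of its
own degrees of freedom become exact local clocks. In the second we use the
clocks to work in a rotating frame where each region stands still for about $n$
periods and then catches up all at once. Catching up is a single finite unitary,
whose matrix logarithm has norm at most $\pi$. Spread over a time of order $n$,
it costs only $O(1/n)$.

Both halves have roots in operator algebras. Noncommutative Rokhlin towers are
due to Connes \cite{Connes}. Herman and Ocneanu \cite{HO} used them to absorb a
single unitary at small cost. The two averaging tricks in
Section~\ref{sec:clocks}, which close a tower into a cycle and then absorb its
complement, are adapted from Kishimoto \cite{Kish1,Kish2}. Those works concern
one tower at a time, with no control of range. What is added here is a
symmetric construction with polynomial range for an arbitrary drive, and a way
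to absorb an extensive number of noncommuting gates using clocks that are not
synchronized.

Section~\ref{sec:drives} sets up drives and their symmetries, and
Section~\ref{sec:pert} collects three tools for perturbing them. The clocks are
built in Section~\ref{sec:clocks} and the logarithm in Section~\ref{sec:log}.
Section~\ref{sec:diag} treats eigenstates and accuracy.
Section~\ref{sec:limits} examines the optimal range and continuous symmetry.

\section{Driven spin systems, with symmetries}
\label{sec:drives}

\subsection{Lattices and drives}

Let $\Lambda$ be a finite connected graph with its path metric. We write
$B(x,\rho)$ for a closed ball and $Z^{+\rho}$ for the $\rho$-neighborhood of a
set $Z$. We assume that, for all $\rho>0$, every ball of radius $2\rho$ is
covered by $\Delta$ balls of radius $\rho$. Boxes and tori in $\mathbb{Z}^D$
satisfy this with $\Delta$ depending only on $D$, and aperiodic graphs are
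allowed as well.

We use two consequences. With $d=\log_2\Delta$, a ball of radius $j\geq1$ has
$O(j^d)$ sites. If a set of sites has pairwise distances greater than $L$, then
the number of its points in a ball of radius $kL$ is bounded in terms of
$\Delta$ and $k$.

Each site carries $\mathbb{C}^q$, with $q\geq2$. A finite group
$G\subset U(q)$, possibly trivial, acts by $g^{\otimes\Lambda}$. Let $\cA_Z$ be
the algebra of $G$-invariant operators supported in $Z$. The normalized trace is
$\tr$, and $\|A\|_2=\tr(A^\dagger A)^{1/2}$. The trace is multiplicative on
operators with disjoint supports.

A \emph{drive} is a sum $H(t)=\sum_Z H_Z(t)$ over connected sets $Z$, where
$H_Z(t)\in\cA_Z$ is Hermitian, piecewise continuous and of period one. Its
\emph{range} is the largest diameter of a set that occurs, and its \emph{local
norm} is
\[
\|H\|_\loc=\sup_t\max_x\sum_{Z\ni x}\|H_Z(t)\|.
\]
The same terms apply to static Hamiltonians. Since the period is one, low
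frequency simply means large local norm.

We start from a drive with range at most $r_0$ and local norm at most $J$.
Constants $C$ may depend on the \emph{data} $\Delta,q,G,r_0,J$, but never on
$\Lambda$.

The propagator solves $i\dot U(t)=H(t)U(t)$ with $U(0)=I$. Periodicity of $H$
is equivalent to
\begin{equation}\label{eq:periodic}
U(t+1)=U(t)U(1).
\end{equation}
The Floquet operator is $U=U(1)$, and we set $\alpha(A)=UAU^\dagger$.

\subsection{Time reversal symmetry}

Time reversal is an antiunitary $\Theta=\Theta_0^{\otimes\Lambda}$, where
$\Theta_0$ normalizes $G$ and $\Theta_0^2\in G$. This includes $\Theta_0^2=I$
and, by putting $-I$ in $G$, also $\Theta_0^2=-I$. The map
$\theta(A)=\Theta A\Theta^{-1}$ is an antilinear automorphism of each $\cA_Z$,
with $\theta^2=\mathrm{id}$ there. A drive has time reversal symmetry if
$\theta(H(t))=H(-t)$ for almost all $t$, which is equivalent to
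\begin{equation}\label{eq:reversal}
\theta(U(t))=U(-t).
\end{equation}
In that case $\theta(U)=U^\dagger$ and $\theta\alpha\theta=\alpha^{-1}$.

We write everything for the case with time reversal, so from now on all drives
and perturbations have this symmetry. To get the case without it, delete every
term and condition that involves $\theta$. We point out the few places where
more needs to be said.

\subsection{Drives that are circuits}

A \emph{gate} is a unitary in some $\cA_Z$. A \emph{layer} is a product of
gates with disjoint supports, and a \emph{circuit} is a product of layers. The
\emph{length} of a circuit is the sum, over its layers, of the largest gate
diameter in the layer, each layer counting at least one.

If $F$ is a circuit of length $\ell$ and $A$ is supported in $Z$, then
$FAF^\dagger$ and $F^\dagger AF$ are supported in $Z^{+\ell}$. Moreover
$FAF^\dagger=uAu^\dagger$, where $u\in\cA_{Z^{+\ell}}$ is the product of the
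gates in the light cone of $Z$. We say a drive is a \emph{circuit drive of
length $\ell$} if $U(s)$ is a circuit of length at most $\ell$ for every $s$ in
$[0,1]$.

\begin{lem}\label{lem:trotter}
For every integer $m\geq1$ there is a circuit drive $H'$ of length $Cm$ such
that $H'-H$ has range at most $C$ and local norm at most $C/m$.
\end{lem}

\begin{proof}
Write $H=H^{(1)}+\dots+H^{(k)}$, with $k\leq C$, so that the terms of each
$H^{(j)}$ have disjoint supports. Divide $[0,\frac12]$ into $m$ equal intervals
$[t_i,t_{i+1}]$. On such an interval put
\[
U'(s)=U^{(1)}(s,t_i)\cdots U^{(k)}(s,t_i)\,U'(t_i),
\]
where $U^{(j)}(s,t_i)$ is the evolution under $H^{(j)}$, a single layer. The
generator $H'(s)$ is obtained by conjugating each term of $H^{(j)}(s)$ by the
first $j-1$ layers. At most $C$ gates affect a given term, and each is within
$C/m$ of $I$. This gives the bounds on $[0,\frac12]$.

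On $[\frac12,1]$ set $H'(s)=\theta(H'(1-s))$. Then
$U'(1)=\theta(U'(\frac12))^\dagger U'(\frac12)$ and
$U'(s)=\theta(U'(1-s))U'(1)$, so these are circuits of length at most $Cm$.
Without time reversal, repeat the first construction on $[\frac12,1]$ instead.
\end{proof}

\section{Symmetry preserving perturbations}
\label{sec:pert}

\subsection{Kicks}

In this section we have a circuit drive of length $\ell$. A \emph{kick} replaces
$U$ by $Ue^{-iQ}$. The next lemma shows that a small perturbation of the drive
can do this.

\begin{lem}\label{lem:kick}
Let $Q=\sum_iQ_i$, where $Q_i\in\cA_{B(x_i,\rho)}$ is Hermitian,
$\|Q_i\|\leq\delta$ and
\begin{equation}\label{eq:admissible}
\alpha(Q_i)=\theta(Q_i).
\end{equation}
Assume $\rho\geq1$ and that the $x_i$ are more than $2(\rho+\ell)$ apart. Then
a perturbation of range at most $2(\rho+\ell)$ and local norm at most $\delta$
produces a circuit drive of length $\ell+2\rho$ with Floquet operator
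$Ue^{-iQ}$.
\end{lem}

\begin{proof}
Add $V(s)=U(s)QU(s)^\dagger$ for $0\leq s<1$, extended periodically. Its terms
have disjoint supports, and the new propagator on $[0,1]$ is $U(s)e^{-isQ}$.
Finally,
\[
\theta(V(s))=U(-s)UQU^\dagger U(-s)^\dagger=V(1-s).\qedhere
\]
\end{proof}

We call $\delta$ the \emph{strength} of the kick. It does not grow with the
number of places that are kicked.

\subsection{Enforcing an approximate relation}

As in \cite{LV}, an average followed by a polar decomposition turns an
approximate relation into an exact one.

\begin{lem}\label{lem:round}
Let $\cB\subset\cA_Z$ be a $\theta$-invariant $*$-subalgebra containing $I$.
Let $K\in\cB$ satisfy $K=K^\dagger=\theta(K)$, and put $S=e^{-iK}$. Suppose
$\delta\leq\frac14$ and
\[
\|\alpha(b)-SbS^\dagger\|\leq\delta\|b\|\qquad(b\in\cB).
\]
Then there is a Hermitian $Q\in\cA_{Z^{+\ell}}$ satisfying
Equation~\ref{eq:admissible}, with $\|Q\|\leq\pi\delta$, such that
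$U'=Ue^{-iQ}$ has $U'bU'^\dagger=SbS^\dagger$ for all $b\in\cB$.
\end{lem}

\begin{proof}
Integrate over the unitary group of $\cB$ to form
\[
X=\int SwS^\dagger\,U\,w^\dagger\,dw.
\]
Then $\|X-U\|\leq\delta$ and $U^\dagger X\in\cA_{Z^{+\ell}}$. By invariance of
Haar measure, $Xw=SwS^\dagger X$ for each unitary $w$ in $\cB$. The polar part
$U'$ of $X$ satisfies the same relation. Also $U^\dagger U'$ lies in
$\cA_{Z^{+\ell}}$ and is within $2\delta$ of $I$, so it equals $e^{-iQ}$ with
$\|Q\|\leq\pi\delta$.

Since $\theta(S)=S^\dagger$ and $\theta(U)=U^\dagger$, we have
\[
\theta(X)^\dagger=\int u\,U\,S^\dagger u^\dagger S\,du,
\]
and the substitution $u=SwS^\dagger$ shows that this is $X$. Therefore
$\theta(U')=U'^\dagger$, which says $e^{i\theta(Q)}=e^{i\alpha(Q)}$. Both
exponents have norm less than $\pi$, so they are equal.
\end{proof}

\subsection{Comparing projections}

The following lemma is the only point at which we need $G$ to be finite.

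\begin{lem}\label{lem:compare}
The minimal projections of $\cA_Z$ have normalized trace at most
$|G|q^{-|Z|}$. Also, there is $m_0=m_0(G,q)$ with the following property. If
$Y\subset Z$, $|Z\setminus Y|\geq m_0$, and $p,p'\in\cA_Y$ are projections with
$\tr p\leq\frac12\tr p'$, then some $v\in\cA_Z$ has $v^\dagger v=p$ and
$vv^\dagger\leq p'$.
\end{lem}

\begin{proof}
A minimal projection of $\cA_Z$ projects onto an irreducible subrepresentation
of $(\mathbb{C}^q)^{\otimes Z}$, which has dimension at most $|G|$.

Let $G_0$ be the group of scalars in $G$, and choose $\lambda<1$ with
$|\Tr g|\leq\lambda q$ for all $g\in G\setminus G_0$. Let $\chi$ be an
irreducible character that occurs in $(\mathbb{C}^q)^{\otimes Z}$. Its
multiplicity in the range of $p$ is
\[
\frac1{|G|}\sum_{g}\overline{\chi(g)}\Tr\left(p\,g^{\otimes Z}\right)
=\frac{\chi(1)\Tr p}{|G|}\left(|G_0|+\zeta\right),
\qquad|\zeta|\leq|G|\lambda^{|Z\setminus Y|}.
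\]
Take $m_0$ so that $|\zeta|\leq\frac13$. The same formula holds for $p'$, so
every irreducible occurs at least as often in the range of $p'$ as in the range
of $p$.
\end{proof}

\section{Symmetry preserving clocks}
\label{sec:clocks}

\subsection{Clocks}

A \emph{clock of order $n$} in a set $Z$ consists of a $\theta$-invariant
$*$-subalgebra $\cB\subset\cA_Z$ containing $I$, an element $K=\theta(K)$ of
$\cB$ with $0\leq K\leq2\pi$, and orthogonal projections $e_c\in\cB$ that sum to
$I$. The index $c$ runs over a disjoint union of cyclic groups $\mathbb{Z}_N$
with $n\leq N\leq3n$. With $S=e^{-iK}$ we require
\[
\alpha(b)=SbS^\dagger\quad(b\in\cB),\qquad
Se_cS^\dagger=e_{c+1},\qquad\theta(e_c)=e_{\bar c}.
\]
Here $c\mapsto\bar c$ takes each copy of $\mathbb{Z}_N$ to itself, or to another
copy, by negation. Because the $e_c$ sum to $I$, the clock runs in every state
of the system.

Throughout this section $n$ is a sufficiently large integer and we start with a
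circuit drive of length at most $n$. A quantity is \emph{polynomial} if it is at
most $n^a$, with $a$ depending only on the data. An operator is \emph{near} $x$
if it lies in $\cA_{B(x,\rho)}$ with $\rho$ polynomial.

We assume that $\diam\Lambda$ exceeds a suitable polynomial. Every site is the
start of a geodesic of length at least $\frac12\diam\Lambda$. So near any site
there is room for polynomially many balls of polynomial radius, at any
prescribed polynomial distance from each other. There is also room for the
$m_0$ extra sites needed in Lemma~\ref{lem:compare}.

Each of the next three lemmas concerns polynomially many iterates of $\alpha$,
applied to operators near $x$. By the light cone, kicks of polynomial radius
that are made far enough away have no effect on these. Hence each lemma can be
applied simultaneously at any family of sites whose mutual distances exceed a
suitable polynomial. By Lemma~\ref{lem:kick}, the strength of the kicks and the
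length of the resulting drive have bounds that do not depend on the family.

\subsection{Nudging away from periodicity}

Consider the list of at most $4n^2$ maps
\[
\Phi=\{\alpha^t:1\leq t\leq n^2\}\cup\{\theta\alpha^t:0\leq t\leq2n^2\}.
\]
After a kick, the same symbols refer to the new Floquet operator.

\begin{lem}\label{lem:move}
Fix a site $x$ and $\gamma\in\Phi$. After a kick near $x$ of strength at most
$1/n$, there is a Hermitian unitary $z$ near $x$ such that
$\|\gamma(z)-z\|_2^{-1}$ is polynomial.
\end{lem}

\begin{proof}
In a finite-dimensional $C^*$-algebra, a Hermitian contraction is a convex
combination of Hermitian unitaries. So it suffices to move a Hermitian
contraction by an inverse polynomial amount. When $\gamma$ is linear, any
contraction will do, as we can pass to its real or imaginary part.

Suppose $\gamma$ is antilinear. No kick is needed. By Lemma~\ref{lem:compare}
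there are, near $x$, a projection $e$ with $\frac1{12}\leq\tr e\leq\frac16$ and
an operator $v$ with $v^\dagger v=e$ and $vv^\dagger\leq I-e$. Put
\[
a_1=v+v^\dagger,\qquad a_2=i(v^\dagger-v),\qquad a_3=vv^\dagger-v^\dagger v.
\]
Then $a_1a_2=ia_3$, while $\gamma(a_1)\gamma(a_2)=-i\gamma(a_3)$. Therefore
$\sum_j\|\gamma(a_j)-a_j\|_2\geq2\|a_3\|_2\geq2/\sqrt6$.

Now suppose $\gamma=\alpha^t$. Choose a projection $e$ near $x$ with
$\frac1{12t}\leq\tr e\leq\frac1{6t}$. With $\delta=1/(2t^2n)$, put
\[
Q=\delta\sum_{s=0}^{t-1}\left(\alpha^s(e)+\alpha^{-s-1}\theta(e)\right).
\]
This satisfies Equation~\ref{eq:admissible}, and $t\|Q\|\leq1/n$. We have
$Q\geq\delta e$, and the support projection of $Q$ has trace at most $\frac13$.
So the spectral projection $f$ of $Q$ for $[\delta,\infty)$ has
$\tr e\leq\tr f\leq\frac13$. Lemma~\ref{lem:compare} gives $v$ near $x$ with
$v^\dagger v=f$ and $Qv=0$. Thus
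\[
\left\|e^{-itQ}ve^{itQ}-v\right\|_2=\left\|v(e^{itQ}-I)\right\|_2
\geq\sigma:=\frac{t\delta}{2\sqrt{12t}},
\]
and $1/\sigma$ is polynomial.

Let $\eta$ be the largest value of $\|\alpha^t(b)-b\|_2$ for $b$ equal to $e$,
$\alpha^{-t}\theta(e)$ or $v$. If $\eta\geq\sigma/4$ we are done without a
kick. Otherwise, kick by $Q$ to get $U'=Ue^{-iQ}$. The sums defining $Q$
telescope to give $\|\alpha(Q)-Q\|_2\leq2\delta\eta$. Since
\[
U'^{\,t}=U^te^{-i\alpha^{-(t-1)}(Q)}\cdots e^{-i\alpha^{-1}(Q)}e^{-iQ},
\]
we find $\|U'^{\,t}-U^te^{-itQ}\|_2\leq t^2\delta\eta\leq\eta$. Consequently
\[
\left\|U'^{\,t}vU'^{\,-t}-v\right\|_2\geq\sigma-3\eta\geq\sigma/4.\qedhere
\]
\end{proof}

\subsection{Towers}

The next step amplifies many small displacements into near orthogonality in
operator norm.

\begin{lem}\label{lem:wander}
After a kick near $x$ of strength at most $1/n$, there is a nonzero projection
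$p$ near $x$, with $1/\tr p$ polynomial, such that
\[
\|p\,\gamma(p)\|\leq n^{-7}\qquad(\gamma\in\Phi).
\]
\end{lem}

\begin{proof}
The unitary in Lemma~\ref{lem:move} has $\tr(z\gamma(z))\leq1-2/m$ for some
polynomial integer $m$. Choose $k=O(\log n)$ with
$|\Phi|(3/4)^k\leq\frac12n^{-14}$. Near $x$, pick $k$ groups of sites, each
containing $m$ sites assigned to each $\gamma\in\Phi$. Apply
Lemma~\ref{lem:move} at all of them to get Hermitian unitaries $z_i$. We space
the sites so that, for different $i$, the operators $z_i$ and all their images
under $\Phi$ are supported in disjoint balls.

Let $y_j$ be a random sign times the product of a random subset of the $z_i$ in
group $j$. All choices are independent and uniform. Then $y_j$ is a Hermitian
unitary with mean zero. For every $\gamma\in\Phi$,
\[
\mathbb{E}\tr(y_j\gamma(y_j))=\prod_i\frac{1+\tr(z_i\gamma(z_i))}2
\leq\left(1-\frac1m\right)^m\leq\frac12,
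\]
because every factor lies in $[0,1]$. So the projection
$p'=\prod_j\frac12(I+y_j)$ has
\[
\mathbb{E}\tr p'=2^{-k},\qquad\mathbb{E}\tr(p'\gamma(p'))\leq(3/8)^k.
\]
Put $A=\sum_{\gamma\in\Phi}p'\gamma(p')p'$. For some outcome,
$\tr p'-n^{14}\tr A\geq2^{-k-1}$. Let $p$ be $p'$ minus the spectral projection
of $A$ for $(n^{-14},\infty)$. Then $\tr p\geq2^{-k-1}$, and
\[
\|p\gamma(p)\|^2=\|p\gamma(p)p\|\leq\|pAp\|\leq n^{-14}.\qedhere
\]
\end{proof}

A \emph{tower} is a nonzero system of matrix units $E_{jl}$, indexed by
$j,l\in\mathbb{Z}_n$, such that $f=\sum_jE_{jj}$ is orthogonal to $\theta(f)$
and
\[
\alpha(E_{jl})=E_{j+1,l+1}.
\]

Given any matrix units with $f\theta(f)=0$, let $K_0$ be the element of their
span that has eigenvalues $2\pi j/n$, $0\leq j<n$, and for which $e^{-iK_0}$ is
the cyclic shift on the range of $f$. We call $K_0+\theta(K_0)$ the
\emph{generator} of these matrix units.

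\begin{lem}\label{lem:tower}
After two successive kicks near $x$, each of strength at most $Cn^{-1/2}$, there
is a tower near $x$ with $1/\tr E_{00}$ polynomial.
\end{lem}

\begin{proof}
The first kick is that of Lemma~\ref{lem:wander}. Let $M=n^2$ and
$p_t=\alpha^t(p)$ for $0\leq t\leq M$. Any two of the projections $p_t$ and
$\theta(p_t)$ have a product of norm at most $n^{-7}$. For example,
$\|p_s\theta(p_t)\|=\|p\,\theta\alpha^{s+t}(p)\|$.

Choose a unitary $u$ near $x$ with $upu^\dagger=\alpha(p)$, using the light
cone. Put $v_0=p$ and $v_{t+1}=\alpha^t(u)v_t$. Then $v_t^\dagger v_t=p$,
$v_tv_t^\dagger=p_t$ and $\alpha(v_t)=v_{t+1}u^\dagger$. In particular
\[
\alpha(v_sv_t^\dagger)=v_{s+1}v_{t+1}^\dagger\qquad(s,t<M).
\]

Consider the row operator with entries $v_t$ and $\theta(v_t)$, defined on a
direct sum of copies of the ranges of $p$ and $\theta(p)$. It is within
$CMn^{-7}$ of its polar part, which is an isometry. The entries of the polar
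part are $\tilde v_t=y^{-1/2}v_t$ and $\theta(\tilde v_t)$, where
$y=\sum_t(p_t+\theta(p_t))$ is inverted on its range. These have mutually
orthogonal ranges, and $\tilde v_t^\dagger\tilde v_t=p$. So
$\Psi(|s\rangle\langle t|)=\tilde v_s\tilde v_t^\dagger$ defines a
$*$-homomorphism on the $(M+1)$-by-$(M+1)$ matrices, with $\Psi(I)$ orthogonal
to $\theta(\Psi(I))$. On matrices of norm at most one with indices below $M$,
it intertwines the shift and $\alpha$ up to an error $CM^3n^{-7}=C/n$.

Now define
\[
\xi_j=\frac1{\sqrt n}\sum_{i=0}^{n-1}|j+in\rangle\quad(0\leq j\leq n),\qquad
E_{jl}=\Psi(|\xi_j\rangle\langle\xi_l|)\quad(0\leq j,l<n).
\]
The shift takes $\xi_j$ to $\xi_{j+1}$, and $\|\xi_n-\xi_0\|=\sqrt{2/n}$. Let
$K$ be the generator of the $E_{jl}$, and let $S=e^{-iK}$. For $b$ in the span of
the $E_{jl}$ we obtain
\[
\|\alpha(b)-SbS^\dagger\|\leq Cn^{-1/2}\|b\|.
\]
Replacing $b$ by $S^\dagger bS$ gives the same bound for
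$\alpha^{-1}(b)-S^\dagger bS$. Applying $\theta$ then gives it for
$\alpha(\theta(b))-S\theta(b)S^\dagger$. So Lemma~\ref{lem:round} applies to the
span of $I$, the $E_{jl}$ and the $\theta(E_{jl})$, and it supplies the second
kick. Finally, $\tr E_{00}=\tr p$.
\end{proof}

\subsection{Covering all the states}

A tower keeps time only on a small subspace. Many towers together miss only a
small subspace, and one more kick absorbs that.

\begin{thm}\label{thm:clocks}
There is a polynomial integer $\rho$ such that the following holds for every
circuit drive of length at most $n$. Suppose $\diam\Lambda\geq10\rho$, and let
$\cN$ be a set of sites that are more than $10\rho$ apart. Then a perturbation
of range at most $\rho$ and local norm at most $Cn^{-1/2}$ produces a circuit
drive of length $\rho$ that has a clock of order $n$ in $B(\nu,\rho)$ for every
$\nu\in\cN$.
\end{thm}

\begin{proof}
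We describe the construction near one site $\nu$. It is carried out near all
sites of $\cN$ simultaneously.

Let $\eta$ be the inverse polynomial lower bound on $\tr E_{00}$ from
Lemma~\ref{lem:tower}, and let $k=\lceil\eta^{-1}\log(2/\eta^2)\rceil$. Build
towers $E^{(0)},\dots,E^{(k)}$ in disjoint balls near $\nu$. Let $f_i$ be the
unit of the $i$th tower, and let $r_i=I-f_i-\theta(f_i)$. Using the first tower
that is running, put
\[
E_{jl}=\sum_{i=1}^kr_1\cdots r_{i-1}E^{(i)}_{jl}.
\]
This is again a tower. Its unit $f$ satisfies
$I-f-\theta(f)=r:=r_1\cdots r_k$, and
\[
\tr r\leq(1-\eta)^k\leq\tfrac12\eta^2\leq\tfrac12\tr\left(E^{(0)}_{00}E_{00}\right).
\]
By Lemma~\ref{lem:compare}, there is $v$ near $\nu$ with $v^\dagger v=r$ and
$vv^\dagger\leq E^{(0)}_{00}E_{00}$.

Let $K'$ be the generator of the $E_{jl}$, and set
$\beta(A)=e^{iK'}\alpha(A)e^{-iK'}$. Then $\theta\beta\theta=\beta^{-1}$, and
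$\beta$ fixes $r$, all $E_{jl}$ and all $\theta(E_{jl})$. It still advances the
tower $E^{(0)}$, whose support is disjoint from that of $K'$. So for
$0\leq j<n$, the partial isometry $\beta^j(v)$ has initial projection $r$ and
range under $E^{(0)}_{jj}E_{00}$. These ranges are orthogonal. Hence
\[
w=\frac1{\sqrt n}\sum_{j=0}^{n-1}\beta^j(v)
\]
is near $\nu$ and satisfies
\[
w^\dagger w=r,\qquad ww^\dagger\leq E_{00},\qquad\|\beta(w)-w\|\leq2n^{-1/2}.
\]
The last bound also holds for $\theta(w)$.

Let $\cB$ be the $*$-algebra generated by $w$, $\theta(w)$, $r$, the $E_{jl}$
and the $\theta(E_{jl})$. The $2n+1$ partial isometries
\begin{equation}\label{eq:family}
r,\qquad E_{j0}w,\qquad\theta(E_{j0}w)
\end{equation}
have initial projection $r$ and orthogonal ranges, so they generate a copy of
$M_{2n+1}(\mathbb{C})$. The elements $E_{j0}(E_{00}-ww^\dagger)E_{0l}$ span a
copy of $M_n(\mathbb{C})$, and their images under $\theta$ span another. The
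algebra $\cB$ is the direct sum of these three, and its unit is $I$. Any summand
that happens to be zero is omitted.

Split $b\in\cB$ into its two small summands and the nine blocks of the large one
that come from the three families in Equation~\ref{eq:family}. Each piece has
the form $\sum_{j,l}b_{jl}\,a_j\,y\,a_l'^{\dagger}$. Here $(b_{jl})$ is a scalar
matrix of norm at most $\|b\|$. Each of $(a_j)$ and $(a'_l)$ is one of the
$\beta$-fixed families $(r)$, $(E_{j0})$ or $(\theta(E_{j0}))$. The operator $y$
is $E_{00}-ww^\dagger$, its image under $\theta$, or a product $y_1y_2^\dagger$
with $y_1,y_2\in\{r,w,\theta(w)\}$, so $\|\beta(y)-y\|\leq4n^{-1/2}$. A sum of
this form has norm at most $\|(b_{jl})\|\,\|y\|$ for any operator $y$. Therefore
\[
\left\|\alpha(b)-e^{-iK'}be^{iK'}\right\|=\|\beta(b)-b\|\leq44\,n^{-1/2}\|b\|.
\]

On the two small summands $e^{-iK'}$ is already a cyclic shift. There we take
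$e_j=E_{j0}(E_{00}-ww^\dagger)E_{0j}$ in one and $e'_j=\theta(e_{-j})$ in the
other.

On the large summand, put $N=2n+1$. Since $\theta$ permutes the operators in
Equation~\ref{eq:family}, it acts there as conjugation by an antiunitary
involution of $\mathbb{C}^N$. That involution commutes with $K'$, so it fixes an
orthonormal eigenbasis $\xi_0,\dots,\xi_{N-1}$ of $K'$. The eigenvalues are the
numbers $2\pi j/n$, each taken twice, and one extra zero. In increasing order,
the $m$th is within $2\pi/n$ of $2\pi m/N$. Define $K$ by changing it to
$2\pi m/N$, keeping $K=K'$ on the small summands. For $c\in\mathbb{Z}_N$, let
$e''_c$ be the projection onto
\[
N^{-1/2}\sum_me^{-2\pi imc/N}\xi_m.
\]
Then $e^{-iK}$ takes $e''_c$ to $e''_{c+1}$, and $\theta(e''_c)=e''_{-c}$.
Without time reversal, the same argument applies with $N=n+1$.

As $\|K-K'\|\leq2\pi/n$, Lemma~\ref{lem:round} gives a third kick, of strength
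at most $Cn^{-1/2}$, after which $\cB$, $K$ and these projections form a clock.
We used three rounds of kicks. All radii and lengths are polynomial, and we take
$\rho$ to bound them and the required separations.
\end{proof}

\section{Symmetry preserving local logarithms}
\label{sec:log}

Let $\kappa=\kappa(\Delta)$ bound the number of points, in any ball of radius
$6L$, of a set of sites that are more than $L$ apart. In the first three
subsections we make the following assumptions.
\begin{quote}
We have integers $n\geq2$ and $\rho\geq1$ and a circuit drive of length $\rho$.
We set $L=10^4\kappa n\rho^2$, and $\cN$ is a maximal set of sites that are more
than $L$ apart. For each $\nu\in\cN$ there is a clock
$(\cB_\nu,K_\nu,e_{\nu,c})$ of order $n$ in $B(\nu,\rho)$.
\end{quote}
In those subsections, constants depend only on $\Delta$. The group $G$ need not
be finite, and the sites need not have equal dimensions.

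Put $K=\sum_\nu K_\nu$, $S=e^{-iK}$ and $Y=US^\dagger$. Then $U$ commutes with
$K$, and $Y$ commutes with every $\cB_\nu$.

\subsection{Evolving to unequal times}

A \emph{profile} is a function $\tau:\cN\to\frac12\mathbb{Z}$ whose values lie
in some interval of length $4n$. We want to make sense of running $Y$ for a time
$\tau_\nu$ in the region around $\nu$. Half-integer times are needed for time
reversal.

\begin{lem}\label{lem:profile}
There are unitaries $\Omega(\tau)\in\cA_\Lambda$, one for each profile, that
commute with every $\cB_\nu$ and have the following properties.
\begin{enumerate}
\item $\Omega(0)=I$ and $\Omega(\tau+1)=\Omega(\tau)Y$.
\item $\theta(\Omega(\tau))=\Omega(-\tau)$.
\item If $\tau$ and $\tau'$ differ only at $\nu$, then
$\Omega(\tau')\Omega(\tau)^\dagger$ lies in $\cA_{B(\nu,3L)}$ and depends only
on the values of $\tau$ and $\tau'$ within distance $4L$ of $\nu$.
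\end{enumerate}
\end{lem}

\begin{proof}
We first write $Y$ as a symmetric circuit whose gates commute with the clocks.
The operator $F=U(\frac12)e^{iK/2}$ is a circuit of length $3\rho$, and
$Y=\theta(F)^\dagger F$. As $\theta(F)=FY^\dagger$, we have
$\theta(FbF^\dagger)=F\theta(b)F^\dagger$ for $b\in\cB_\nu$. So the linear space
\[
\left\{T\in\cA_{B(\nu,2\rho)}:FbF^\dagger T=Tb\text{ for all }b\in\cB_\nu\right\}
\]
is invariant under $\theta$. By the light cone, it contains a unitary. Write that
unitary as $T_1+iT_2$, with $T_1$ and $T_2$ in the space and fixed by $\theta$.
The polynomial $\det(T_1+xT_2)$ is not zero, so $T_1+xT_2$ is invertible for some
real $x$. Its polar part $O_\nu$ is in the space and is fixed by $\theta$. Then
$\tilde F=(\prod_\nu O_\nu)^\dagger F$ is a circuit of length $7\rho$ that
commutes with every $\cB_\nu$, and $Y=\theta(\tilde F)^\dagger\tilde F$.

Take the gates of $\tilde F$ that touch $B(\nu,\rho)$, and repeatedly add every
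earlier gate that overlaps one already taken. Merge these into a single gate
$F_\nu$, supported in $B(\nu,8\rho)$. We get
$\tilde F=F_{\mathrm{out}}\prod_\nu F_\nu$, where no gate of $F_{\mathrm{out}}$
touches a clock. Since $\tilde F$ commutes with $\cB_\nu$, so does $F_\nu$.

With $D=8\rho$, and padding by trivial layers, we now have
\[
Y=C_{2D}\cdots C_1,\qquad C_{2D+1-j}=\theta(C_j)^\dagger
\]
gate by gate. All gates have diameter at most $16\rho$ and commute with all the
clocks. Without time reversal, just apply the merging step to $Y$ itself.

Extend the layers periodically to all $j\in\mathbb{Z}$. Give layer $j$ an
irrational time $t_j$, so that
\[
t_{j+2D}=t_j+1,\qquad t_{1-j}=-t_j,\qquad t_{j+1}-t_j>\frac1{4D}.
\]
For $1\leq j\leq D$ one can take $t_j=\frac{2j-1}{4D}$ plus a small irrational
constant. Give each gate $g$ the time $t_g$ of its layer and a base point $x_g$
in its support. Gates related by periodicity or reflection get the same base
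point.

Extend a profile to all sites by
\[
\tau(x)=\sum_\nu\varphi_\nu(x)\tau_\nu,\qquad
\varphi_\nu=\frac{\psi_\nu}{\sum_{\nu'}\psi_{\nu'}},\qquad
\psi_\nu(x)=\max(2L-\dist(x,\nu),0).
\]
Maximality of $\cN$ gives $\sum_\nu\psi_\nu\geq L$. Hence
$\sum_\nu|\varphi_\nu(x)-\varphi_\nu(y)|\leq4\kappa\dist(x,y)/L$, and so
\[
|\tau(x)-\tau(y)|\leq8\kappa n\dist(x,y)/L.
\]
This is less than $1/(4D)$ when $x$ and $y$ are base points of overlapping
gates. Therefore the set of gates
\[
P(\tau)=\{g:t_g<\tau(x_g)\}
\]
contains, with each gate, every earlier gate that overlaps it. Also $\tau(x)$ is
rational, so $t_g=\tau(x_g)$ never occurs.

Write $[\,\cdot\,]$ for the time-ordered product of a finite set of gates. If
$\tau\leq\tau'\leq\tau''$, the closure property just noted gives
\[
[P(\tau'')\setminus P(\tau)]=[P(\tau'')\setminus P(\tau')]\,[P(\tau')\setminus P(\tau)].
\]
For a constant integer profile $m$ we have $[P(m+1)\setminus P(m)]=Y$. So
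\[
\Omega(\tau)=[P(\tau)\setminus P(m)]\,Y^m
\]
does not depend on the integer $m\leq\min\tau$, and
\begin{equation}\label{eq:between}
\Omega(\tau')=[P(\tau')\setminus P(\tau)]\,\Omega(\tau)\qquad(\tau\leq\tau').
\end{equation}

Property (1) follows from periodicity. Reflection in time takes
$P(\tau)\setminus P(m)$ to $P(-m)\setminus P(-\tau)$, so
\[
\theta(\Omega(\tau))=[P(-m)\setminus P(-\tau)]^\dagger\,Y^{-m}=\Omega(-\tau)
\]
by Equation~\ref{eq:between}. This is (2). For (3) we may assume
$\tau\leq\tau'$. The gates in Equation~\ref{eq:between} then have base points
within $2L$ of $\nu$, and whether a gate occurs depends only on the profiles
within $2L$ of its base point.
\end{proof}

\subsection{Scheduling without synchronization}

Call two distinct points of $\cN$ \emph{neighbors} if they are at most $6L$
apart. Each point has fewer than $\kappa$ neighbors, so we can color $\cN$ with
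$1,\dots,\kappa$ so that neighbors have different colors. By
Lemma~\ref{lem:profile}(3), changing a profile at several points, no two of them
neighbors, multiplies $\Omega$ by the product of the individual factors. These
factors have disjoint supports.

Fix a configuration $c=(c_\nu)$ of all the clocks. If $c_\nu$ lies in a copy of
$\mathbb{Z}_N$, the \emph{marks} of $\nu$ are the times $s$ with
$c_\nu+s\in\frac N2\mathbb{Z}$. A mark is \emph{principal} if
$c_\nu+s\in N\mathbb{Z}$. Marks lie in $\frac12\mathbb{Z}$. Consecutive marks
are between $n/2$ and $3n/2$ apart, and exactly one of the two is principal.

\begin{lem}\label{lem:schedule}
Between every two consecutive marks of every $\nu$, one can choose an open
interval of length $n/(8\kappa)$, called a window, so that the following hold.
\begin{enumerate}
\item Windows of neighbors are disjoint.
\item The windows of $\nu$ depend only on the clocks within $6\kappa L$ of $\nu$.
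\item Replacing $c$ by $c+1$ translates all windows by $-1$. Replacing $c$ by
$\bar c$ reflects them about $0$.
\end{enumerate}
\end{lem}

\begin{proof}
Treat the colors in order. Between two consecutive marks, consider the open
interval of times whose distance from the principal one is between $n/8$ and
$3n/8$. Cut it into $2\kappa$ equal open slots. The window will be one of these
slots.

Every window is then at least $n/8$ from all marks of its own clock, so two
windows of one clock are at least $n/4$ apart. Thus our interval meets at most
one window of each neighbor already treated, and such a window blocks at most
two slots. Some slot is free. Choose the free slot closest to the principal
mark. This rule commutes with translation and reflection, and it consults only
neighbors of smaller color.
\end{proof}

\subsection{A slowly varying frame}

\begin{thm}\label{thm:frame}
Under the assumptions of this section, there is a perturbation $V$ with range
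at most $CL$ and $\|V\|_\loc\leq C/n$ for which the Floquet operator of $H+V$ is
\[
We^{-iK}W^\dagger.
\]
Here $W=\theta(W)$ is a circuit with at most $C$ layers, whose gates have
diameter at most $CL$.
\end{thm}

\begin{proof}
Fix $c$ and a time $s$. For each $\nu$, take its first window that ends after
$s$. Let $\tau_\nu$ and $\tau_\nu^+$ be the marks just before and just after
that window. Call $\nu$ \emph{active} if $s$ lies in the window, and then let
$\lambda_\nu\in(0,1)$ be the fraction of the window that has elapsed. All the
$\tau_\nu$, and the $\tau_\nu^+$ for active $\nu$, are within $3n/2$ of $s$. So
the functions formed from them below are profiles.

For active $\nu$, let $\tau^\nu$ be $\tau$ with $\tau_\nu$ replaced by
$\tau^+_\nu$. Take the matrix logarithm
\[
e^{-iA_\nu}=\Omega(\tau^\nu)\Omega(\tau)^\dagger
\]
with the spectrum of $A_\nu$ in $(-\pi,\pi]$. Then $A_\nu\in\cA_{B(\nu,3L)}$,
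and it commutes with the clocks. No neighbor of $\nu$ is active during this
window, so $A_\nu$ is constant throughout it. Define
\[
X_c(s)=\Omega(\tau)^\dagger\prod_{\nu\text{ active}}e^{i\lambda_\nu A_\nu}.
\]
The factors in the product commute. Since
$\Omega(\tau)^\dagger e^{iA_\nu}=\Omega(\tau^\nu)^\dagger$, the path $X_c$ is
continuous at the ends of windows.

The profile for $c$ at time $s+1$ is one plus the profile for $c+1$ at time $s$.
So Lemma~\ref{lem:profile}(1) gives
\begin{equation}\label{eq:Xshift}
X_c(s+1)=Y^\dagger X_{c+1}(s).
\end{equation}

Next we check reflection. By continuity we may assume $s$ is not an endpoint of
a window. Let $\tau'$ be $\tau$ with all active coordinates advanced. For
$\bar c$ at time $-s$, the profile is $-\tau'$, the same points are active, and
the fractions are $1-\lambda_\nu$. By Lemma~\ref{lem:profile}(2) and (3), the
unitary attached to an active $\nu$ is $\theta(e^{iA_\nu})=e^{-i\theta(A_\nu)}$.
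Its logarithm is $\theta(A_\nu)$, which has the same spectrum as $A_\nu$. Hence
\begin{equation}\label{eq:Xflip}
X_{\bar c}(-s)
=\theta\Big(\Omega(\tau')^\dagger\prod_{\nu\text{ active}}e^{-i(1-\lambda_\nu)A_\nu}\Big)
=\theta(X_c(s)).
\end{equation}

Now let the clocks control the path. With $e_c=\prod_\nu e_{\nu,c_\nu}$, put
\[
X(s)=\sum_ce_cX_c(s),\qquad W=X(0).
\]
Each $X_c(s)$ commutes with the clocks, so $X(s)$ is unitary. Since
$Se_cS^\dagger=e_{c+1}$ and $U=SY$, Equations~\ref{eq:Xshift} and~\ref{eq:Xflip}
become
\[
X(s+1)=U^\dagger X(s)S,\qquad\theta(X(s))=X(-s).
\]
It follows that $U'(s)=U(s)X(s)W^\dagger$ satisfies
\[
U'(0)=I,\qquad U'(s+1)=U'(s)\,WSW^\dagger,\qquad\theta(U'(s))=U'(-s).
\]
By Equations~\ref{eq:periodic} and~\ref{eq:reversal}, $U'$ is the propagator of
a periodic Hamiltonian $H+V$ with time reversal symmetry and Floquet operator
$WSW^\dagger$. Differentiating, we get
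\begin{equation}\label{eq:V}
V(s)=-\frac{8\kappa}n\sum_\nu U(s)\,\hat\Omega^\dagger\hat A_\nu\hat\Omega\,U(s)^\dagger,
\end{equation}
where
\[
\hat\Omega=\sum_ce_c\,\Omega(\tau),\qquad
\hat A_\nu=\sum_{c\,:\,\nu\text{ active}}e_cA_\nu,
\]
and $\tau$ and $A_\nu$ are those of $c$ at time $s$.

It remains to prove locality, for $0\leq s\leq1$. Whether $\nu$ is active, and
the value of $A_\nu$, depend only on clocks within $(6\kappa+4)L$ of $\nu$. So
$\hat A_\nu\in\cA_{B(\nu,CL)}$, and $\|\hat A_\nu\|\leq\pi$.

All the $\tau_\nu$ lie in $[-2n,2n]$. We can therefore pass from the profile $0$
to $\tau$ through profiles, one color at a time. This writes $\hat\Omega$ as a
product of $\kappa$ factors. Each is a product of commuting clock-controlled
gates, one in $\cA_{B(\nu,CL)}$ for each $\nu$ of the given color. Each such ball
meets at most $C$ others, so these gates can be sorted into $C$ layers. Thus
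$\hat\Omega$ is a circuit with at most $C$ layers and gates of diameter at most
$CL$. The same is true of $W$, which has just one more factor of this kind.

Consequently the term for $\nu$ in Equation~\ref{eq:V} lies in
$\cA_{B(\nu,CL)}$ and has norm at most $8\pi\kappa/n$. Each site belongs to at
most $C$ of these balls.
\end{proof}

\subsection{The local Floquet Hamiltonian}

\begin{thm}\label{thm:main}
Let $H(t)$ be a drive on a finite connected graph $\Lambda$ with doubling
constant $\Delta$ and with $\mathbb{C}^q$ at each site. Assume it has range at
most $r_0$, local norm at most $J$, and a finite on-site symmetry group $G$. It
may also have time reversal symmetry. There are $C$ and $a$, depending only on
$\Delta,q,G,r_0,J$, such that for each $\varepsilon\in(0,1)$ the following holds
with $R=C\varepsilon^{-a}$.

There is a drive $V(t)$ with the same symmetries, with range at most $R$ and
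\[
\|V\|_\loc\leq\varepsilon,
\]
such that the Floquet operator of $H+V$ is exactly $e^{-iH_F}$, where
\[
H_F=\sum_\nu h_\nu,\qquad h_\nu=WK_\nu W^\dagger.
\]
The $K_\nu$ are Hermitian, with disjoint supports of diameter at most $R$, and
$W$ is a circuit of length at most $R$. The terms $h_\nu$ commute, are
$G$-invariant, and have range at most $R$. In the case of time reversal,
$\theta$ fixes $W$ and every $h_\nu$. The number of layers of $W$ and the local
norm of $H_F$ are bounded in terms of $\Delta$ alone.
\end{thm}

\begin{proof}
Take $n$ to be a large multiple of $\varepsilon^{-2}$, rounded up, and let
$\rho$ be as in Theorem~\ref{thm:clocks}.

If $\diam\Lambda<10\rho$, take $V=0$ and $W=I$. Let $H_F$ be the single term with
$e^{-iH_F}=U$ and spectrum in $[0,2\pi)$. It is a function of $U$, so it is
$G$-invariant, and $\theta(U)=U^\dagger$ implies $\theta(H_F)=H_F$.

Otherwise, apply Lemma~\ref{lem:trotter} with $m=\lceil\sqrt n\rceil$ to get a
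circuit drive of length at most $n$. Let $L=10^4\kappa n\rho^2$, and choose a
maximal set $\cN$ of sites more than $L$ apart. Apply Theorem~\ref{thm:clocks}
and then Theorem~\ref{thm:frame}. The three perturbations have total local norm
at most $Cn^{-1/2}\leq\varepsilon$, and all ranges are polynomial in $n$. Each
$h_\nu$ has norm at most $2\pi$ and is supported in $B(\nu,CL)$, where this last
$C$ depends only on $\Delta$. This bounds $\|H_F\|_\loc$.
\end{proof}

\begin{rem}
The proof reduces one logarithm of extensive size to structured logarithms,
polar decompositions and diagonalizations of matrices whose size does not depend
on the volume. That size is exponential in a power of $1/\varepsilon$, so this is
not a practical algorithm. We have not tried to make the exponent $a$ small.
\end{rem}

\section{Symmetry preserving diagonalization}
\label{sec:diag}

Once we have a structured logarithm we get structured eigenstates, as in
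\cite{LV}. We also want to know how well $H_F$ describes the drive we started
with. Duhamel's formula bounds the difference of the two evolutions. For any
operator $A$ and integer $k\geq1$,
\begin{equation}\label{eq:duhamel}
\left\|U^{-k}AU^k-e^{ikH_F}Ae^{-ikH_F}\right\|
\leq\int_0^k\left\|\left[V(s),\,U(s)U^{-k}AU^kU(s)^\dagger\right]\right\|ds,
\end{equation}
where $U(s)$ and $U$ belong to the unperturbed drive.

\begin{thm}\label{thm:accuracy}
In the setting of Theorem~\ref{thm:main}, the following are true.
\begin{enumerate}
\item The perturbed Floquet operator has an orthonormal basis of eigenstates
$W\psi$, where each $\psi$ is a product state over blocks of diameter at most
$R$. In the case of time reversal with $\Theta_0^2=I$, the eigenstates can be
taken to be fixed by $\Theta$.
\item No power of the perturbed Floquet operator enlarges the support of an
operator by more than $R$.
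\item For every single-site operator $A$ and every integer $k\geq1$, the
unperturbed Floquet operator $U$ satisfies
\[
\left\|U^{-k}AU^k-e^{ikH_F}Ae^{-ikH_F}\right\|\leq C\varepsilon k^{d+1}\|A\|.
\]
\end{enumerate}
\end{thm}

\begin{proof}
(1) Take tensor products of eigenbases of the $K_\nu$ and of bases for the
remaining sites. If $\Theta_0^2=I$, each of these bases can be chosen real with
respect to $\Theta_0$ on its block, and $W$ commutes with $\Theta$.

(2) The $h_\nu$ commute, so only those that meet the support of the operator
contribute.

(3) Suppose $A$ is supported at $x$. We use the Lieb--Robinson bound for
finite-range drives \cite{NSY}, in the following form. The evolution of $A$ over
a time at most $k$ is within $Ce^{Ck-j}\|A\|$ of an operator supported in
$B(x,j)$, for every $j$. So with $j_0=\lceil Ck\rceil$, the evolved operator in
Equation~\ref{eq:duhamel} is a sum $\sum_{j\geq j_0}A_j$, where $A_j$ is
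supported in $B(x,j)$ and $\|A_j\|\leq Ce^{j_0-j}\|A\|$. Since
\[
\|[V(s),A_j]\|\leq2\varepsilon\,|B(x,j)|\,\|A_j\|,
\]
the integrand is at most $C\varepsilon k^d\|A\|$.
\end{proof}

\section{Optimal range and continuous symmetry}
\label{sec:limits}

\subsection{Adding clocks}

The large exponent $a$ comes from the preparatory steps. If the drive is already
a circuit, and we may add a sparse set of clocks, the trade between strength and
range can be found up to a constant. The added clocks may be in any state.

\begin{thm}\label{thm:sharp}
\begin{enumerate}
\item Consider a circuit drive of length $\ell\geq1$, with any on-site symmetry
group, finite or not, and with or without time reversal. Let $n\geq2$. Attach an
uncoupled $n$-level ancilla, with a suitable static Hamiltonian, to each site of
a maximal set of sites more than $10^4\kappa n(\ell+1)^2$ apart. Then a
symmetric perturbation of local norm at most $C/n$ and range at most $Cn\ell^2$
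gives the combined system a symmetric Floquet Hamiltonian with commuting terms
of range at most $Cn\ell^2$. Here $C$ depends only on $\Delta$.
\item Consider the drive on a chain of qubits that swaps the even bonds in the
first half period and the odd bonds in the second. Attach any uncoupled on-site
ancillas. Suppose a perturbation of local norm $\varepsilon$ gives a Floquet
Hamiltonian with commuting terms of range at most $R$, where $R\geq1$ is an
integer and the chain has at least $4R+3$ sites. Then $\varepsilon\geq1/(4R)$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Let the group act trivially on each ancilla. Give the ancilla the Hamiltonian
$K_\nu=\mathrm{diag}(2\pi j/n)$, and let time reversal act by complex conjugation
in this basis. The projections onto the Fourier basis make it a clock of order
$n$. Now apply Theorem~\ref{thm:frame} with $\rho=\ell+1$.

(2) Let $A$ be a Pauli matrix at the middle of the chain, and take $k=R$ in
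Equation~\ref{eq:duhamel}. Under the swaps, $A$ is at all times supported on at
most two sites, so the right side is at most $4\varepsilon R$. After $R$ periods
it has become a Pauli matrix at distance $2R$. Under $H_F$ it stays within
distance $R$. Taking a partial trace shows that the left side is at least one.
\end{proof}

\subsection{An obstruction for $U(1)$ symmetry}

Without ancillas, the assumption that $G$ is finite cannot simply be dropped. A
conserved particle number confines a state with one particle to a sector where
interactions do not help, and there an index can obstruct a local logarithm.

We use a standard fact \cite{QWZ,BES}. There is a nearest-neighbor Hermitian
operator $h$ on $\ell^2(\mathbb{Z}^2)\otimes\mathbb{C}^2$, invertible and with
$\|h\|\leq1$, whose negative spectral projection $P$ has nonzero Chern number.
Let $F$ be multiplication by $e^{i\phi(x)}$, where $\phi(x)\in(-\pi,\pi]$ is the
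polar angle about a point not in $\mathbb{Z}^2$. Then $PFP+I-P$ is Fredholm, with
nonzero index. Also $F$ commutes, modulo compact operators, with every bounded
operator of finite range.

\begin{thm}\label{thm:U1}
Let $q=3$, with $U(1)$ acting by a phase on two of the three basis states. There
are $\varepsilon_0>0$ and nearest-neighbor $U(1)$-invariant drives, of bounded
local norm, on the squares $\Lambda_N=[-N,N]^2\cap\mathbb{Z}^2$ with the
following property. Given $R$ and $M$, for all large $N$ no invariant
perturbation of local norm at most $\varepsilon_0$ yields a Floquet Hamiltonian
made of invariant terms with range at most $R$ and local norm at most $M$. This
holds whether or not the terms commute.
\end{thm}

\begin{proof}
Regard a site as either empty or holding a particle in one of two orbitals. For
the first half period, let hard-core particles hop according to $2h_N$, where
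$h_N$ is the compression of $h$ to $\Lambda_N$. For the second half, apply the
on-site potential $-2\phi$. The vacuum is fixed, and the one-particle Floquet
operator is $Fe^{-ih_N}$.

Suppose $V$ and $H_F$ exist for infinitely many $N$. Subtract from each of their
terms its vacuum expectation. This at most doubles local norms. It multiplies the
perturbed Floquet operator and $e^{-iH_F}$ by phases, and afterwards both fix the
vacuum, so they are still equal.

An invariant term on $Z$ that annihilates the vacuum acts, in the one-particle
space, only on the sites of $Z$. So the one-particle part of $V(t)$ has norm at
most $2\varepsilon_0$. The one-particle part $k_N$ of $H_F$ has range at most $R$
and norm at most $2M$. Thus $\|Fe^{-ih_N}-e^{-ik_N}\|\leq2\varepsilon_0$. Along a
subsequence, $k_N$ converges entrywise, and hence strongly, to a bounded
Hermitian $k$ of finite range with
\[
\left\|e^{-ih}-F^\dagger e^{-ik}\right\|\leq2\varepsilon_0.
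\]

Now work in the Calkin algebra, where $F$ and $k$ generate a commutative
$C^*$-algebra $\mathcal{C}$. For $\varepsilon_0$ small, depending only on $h$,
the spectrum of $y=F^\dagger e^{-ik}$ avoids $\pm1$, and the spectral projection
$p\in\mathcal{C}$ of $y$ for the upper half circle is close to $P$. So
$pFp+I-p$ has the same nonzero index as $PFP+I-P$.

On the other hand, $y$ has a logarithm in $\mathcal{C}$. Therefore
$F=e^{-ik}y^\dagger$ equals $e^{ib}$ for some Hermitian $b\in\mathcal{C}$. Then
$pFp+I-p=e^{ipb}$ has index zero, a contradiction.
\end{proof}

\end{document}
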